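# THE OPTIMAL RATE OF ROOT FINDING WITH INTEGER LABELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer-labeled simplicial methods see a map $\mathbf g:\mathbb R^N\to\mathbb R^N$ only through a label in $\{0,\dots,N\}$. We ask how accurately $n$ labels can locate the zero of a smooth map on a simplex, when $N\ge2$ and the zero is unique, interior and regular. If the label is the number of leading nonnegative entries of $\mathbf g$, the best worst-case error under fixed regularity bounds is $2^{-\rho_Nn+\Theta(n^{1/3})}$, where $\rho_N$ is the Rivest–Shamir constant of write-once memories. The upper bound is deterministic. The lower bound holds for randomized methods and affine maps, and its $n^{1/3}$ term is caused by not knowing the Jacobian. If the label is the total number of nonnegative entries, the best randomized exponent for $N=2$ is exactly $2/3$. We also show that the barycentric refinement proposed by Dreisigmeyer for this problem loses the zero for almost every translate of the map.

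**Key words:** Integer labeling, simplicial continuation, bisection, query complexity

**AMS subject classifications:** 65H10, 65Y20, 90C56

## 1 Introduction

Let $\tau\subset\mathbb R^N$ be an $N$-simplex, $N\ge2$, and let $\mathbf g:\tau\to\mathbb R^N$. Our problem is

$$\text{find } z\in\tau \text{ with } \mathbf g(z)=\mathbf 0, \tag{1.1a}$$
$$\text{given only the labels } l(\mathbf g(x)) \text{ at } n \text{ adaptively chosen points } x\in\tau. \tag{1.1b}$$

We consider two labels. The *leading label* of $y\in\mathbb R^N$ is the largest $k\in\{0,\dots,N\}$ with $y_1,\dots,y_k\ge0$. It is a customary choice in simplicial methods, for which see [1, 2]. The *counting label* is the number of nonnegative entries of $y$, and is the one defined in [6].

Problem (1.1) is the inner step of Dreisigmeyer's direct search method [6, eq. (3.3)]. Each trial point of that method is the intersection of the feasible manifold with an $N$-face of a triangulation. It is asserted in [6] that this point can be found by repeatedly exchanging the barycenter of the face for the vertex with the same label. For $N=1$ this is bisection. For $N\ge2$ we will see that it almost always fails. So what does replace bisection, and how fast is it?

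Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the induced matrix norm, and logarithms are to base 2. After an affine change of variables, $\tau\supset[-3,3]^N$. For $\kappa\ge2$, let $\mathcal G_\kappa$ be the class of maps satisfying the following:

**AS1:** $\mathbf g$ is $\mathcal C^1$, $\|\nabla\mathbf g\|\le\kappa$, and $\nabla \mathbf g$ is $\kappa$-Lipschitz.

**AS2:** $\mathbf g$ has a zero $z$ at distance at least $1/\kappa$ from the boundary of $\tau$.

**AS3:** $|\mathbf g(x)|\ge|x-z|/\kappa$ on $\tau$.

Every $\mathcal C^2$ map whose only zero is interior and regular belongs to some $\mathcal G_\kappa$.

Let $h(p)=-p\log p-(1-p)\log(1-p)$, and define

$$\rho_1=1,\qquad \rho_k=h(\rho_k/\rho_{k-1}),\qquad \rho_{k-1}/2<\rho_k<\rho_{k-1}. \tag{1.2}$$

The solution is unique because $h(p)-p\rho_{k-1}$ decreases and changes sign on $[1/2,1]$. Our main result is that, for fixed $N$ and $\kappa$, the least worst-case error on $\mathcal G_\kappa$ obtainable from $n$ leading labels is

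$$2^{-\rho_Nn+\Theta(n^{1/3})}. \tag{1.3}$$

Equivalently, $L$ correct bits cost $L/\rho_N+\Theta(L^{1/3})$ labels. The exponent compares with the obvious bounds as follows.

| $N$ | one coordinate at a time: $1/N$ | $\rho_N$ | counting outcomes: $\log(N+1)/N$ |
|---|---|---|---|
| 2 | 0.500 | 0.773 | 0.792 |
| 3 | 0.333 | 0.646 | 0.667 |
| 4 | 0.250 | 0.561 | 0.580 |

For maps that are merely Lipschitz, no geometric rate is possible [9]. Hollender, Lawrence and Segal-Halevi [10] obtain polylogarithmic evaluation counts under monotonicity assumptions. The bisection method of López Galván [12] is preconditioned with the Jacobian. Anikin, Gornov, Zarodnyuk and Gasnikov [3] give sharp results for box splitting from full sign vectors, under sign consistency or diagonal dominance. We use no derivative evaluations or structure of this kind, and we receive less than a sign vector.

The closest algorithmic idea is the biased binary search of Zhang and Conitzer [15] (see also [5]). In our terms, that work concerns the maps $x-z$ and feedback that names the largest entries. The constants (1.2) go back to Rivest and Shamir [13] (see also [8]). There $\rho_N$ is the number of bits per cell that can be stored on each of $N$ writes to a write-once memory, and $\rho_N\sim(\log N)/N$. The power $1/3$ comes from the cost of confining a random walk to a strip, as it does for branching random walks [7]. To our knowledge, neither term of (1.3) was known for (1.1). The main new point is that an unknown Jacobian *forces* this confinement on every efficient method.

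Section 2 treats barycentric refinement. In section 3 we recover local coordinates from labels. Section 4 states the algorithm, and section 5 proves (1.3). The counting label is analyzed in section 6, and we close with some remarks in section 7. Unless stated otherwise, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $N$.

## 2 Barycentric refinement

**Definition 2.1 (Barycentric Refinement)** *An $N$-simplex is completely labeled if its vertices carry all the labels $0,\dots,N$. Its refinement is obtained by substituting the barycenter for the vertex that has the barycenter's label.*

It is well known that a completely labeled simplex need not contain a zero. For example, take $\mathbf g(x)=x$ with the counting label. The triangle with vertices $(-1,-6)$, $(-3,1)$, $(1,2)$ is completely labeled and contains the origin. Its refinement has vertices $(-1,-1)$, $(-3,1)$, $(1,2)$ and does not. The example can be scaled, so a finer mesh is no remedy. Neither is a different label:

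**Theorem 2.2** *Let $N\ge2$, let $\lambda:\mathbb R^N\to\{0,\dots,N\}$ be any Borel function, and give $x$ the label $\lambda(x-z)$. For almost every $z$ for which $\tau$ is completely labeled, some iterated refinement of $\tau$ does not contain $z$.*

PROOF. Fix one of the finitely many complete labelings of the vertices of $\tau$. Let $E$ be the set of $z$ that produce this labeling and lie in every refinement. For a simplex $\sigma=[v_0,\dots,v_N]$, indexed by labels, let $\sigma_i$ be $\sigma$ with $v_i$ replaced by the barycenter. Applying all these operations $k$ times tiles $\tau$ by $(N+1)^k$ *cells*.

Let $\sigma$ be a cell, and put the origin at its barycenter. The barycenter of $\sigma_0$ is $b'=-v_0/(N+1)$. The vector $u=(v_1-b')/2$ is interior to $\sigma$, and $b'+u\in\sigma_{00}$. Also $u\notin\sigma_0$, because its $v_2$-coordinate in the basis $v_1,\dots,v_N$ is negative. Hence the open set

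$$U=\{u:\ u\in\operatorname{int}\sigma\setminus\sigma_0,\ \ b'+u\in\operatorname{int}\sigma_{00}\}$$

is nonempty. By affine invariance, $\operatorname{vol}U=c\operatorname{vol}\sigma$ with $c>0$.

Take $u\in U$. If $\lambda(-u)=0$, then for $z=u$ the refinement of $\sigma$ is $\sigma_0$, so $u\notin E$. If $\lambda(-u)\ne0$, then for $z=b'+u$ the cell $\sigma_{00}$ is never reached, so $b'+u\notin E$. Since $U$ and $b'+U$ are disjoint, every cell satisfies

$$\operatorname{vol}(E\cap\sigma)\le(1-c)\operatorname{vol}\sigma. \tag{2.1}$$

For a uniform point of $\tau$, the indices of the successive cells containing it are independent and uniform. So the block $0,1,\dots,N$ almost surely occurs infinitely often. This block moves a simplex into its own interior, and by affine invariance it shrinks the diameter by at least a fixed factor. The cells therefore shrink to almost every point. By martingale convergence, the density of $E$ in these cells tends to 1 at almost every point of $E$. With (2.1), this gives $\operatorname{vol}E=0$. □

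The refinements are nested and closed. Once $z$ is lost, the barycenters cannot converge to it.

## 3 Local coordinates from labels

Put

$$B=\lceil n^{1/3}\rceil,\qquad M=\log n,\qquad r=n^{-1/(8N)},\qquad J=\nabla\mathbf g(z).$$

For $\mathbf g\in\mathcal G_\kappa$ we have $\|J^{-1}\|\le\kappa$ and $|\mathbf g(x)-J(x-z)|\le\kappa|x-z|^2/2$. All our constructions are analyzed for $n\ge n_0(N,\tau,\kappa)$, but none of them uses $\kappa$. If a step cannot be carried out for a smaller $n$, an arbitrary point is returned. We write $a\lesssim b$ if $a\le M^kb$ for some fixed $k$.

**Definition 3.1 (Faithful Matrix)** *Let $A$ be invertible and $\zeta=Az$. We call $A$ $(\eta,R)$-faithful if, whenever $|y-\zeta|\le R$, the point $A^{-1}y$ lies in $\tau$ and its label is $l(y-\zeta+\xi)$ for some $\xi$ with $|\xi|\le\eta|y-\zeta|$.*

When $A$ is understood, "the label at $y$" means the label of $A^{-1}y$.

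**Lemma 3.2** *For either label, at most $B$ queries suffice to find deterministically a $(\sqrt r,\,r/M)$-faithful matrix $A$ with $\|A\|,\|A^{-1}\|\le M$, and a point $y$ with $|y-Az|\le r^{3/2}$.*

PROOF. Query the grid $r^2\mathbb Z^N\cap\tau$. Its size is of order $n^{1/4}$, so is at most $B$.

Suppose $|u|\le r/2$ and $Ju$ lies in the closed orthant with sign vector $s\in\{\pm1\}^N$. Round $z+u+2\kappa r^2J^{-1}s$ to a nearest grid point $x$. Then

$$|x-z-u|\le(2\kappa^2+1)r^2,\qquad |\mathbf g(x)-Ju-2\kappa r^2s|\le\kappa r^2. \tag{3.1}$$

In particular, $\mathbf g(x)$ has sign vector $s$.

Choose a grid point $\bar x$ such that all labels occur at grid points within $Mr^2$ of it. One exists, by (3.1) with $u=0$. Each $g_i$ changes sign within that distance of $\bar x$, so **AS1** and **AS3** give $|\bar x-z|\le\kappa^2Mr^2$.

Let $C_k$ be the cone on which $l=k$. Choose any $A$ with $\|A\|,\|A^{-1}\|\le M$ such that

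$$\operatorname{dist}(A(x-\bar x),C_k)\le M^2r^2 \tag{3.2}$$

for every grid point $x$ within $r$ of $\bar x$, where $k$ is the label of $x$. The matrix $J$ qualifies, so the choice is possible. Let $y=A\bar x$. Then $|y-Az|\lesssim r^2$, which gives the required bound on $y$.

Now let $0<|x'-z|\le r$, and let $x'$ have label $k$. Let $u$ be the positive multiple of $J^{-1}\mathbf g(x')$ with norm $r/2$. Apply (3.1) with the signs of $\mathbf g(x')$, counting zero as positive. The resulting grid point has label $k$ and is within $r$ of $\bar x$. So (3.2) gives $\operatorname{dist}(Au,C_k)\lesssim r|u|$. Rescale, and use $|J^{-1}\mathbf g(x')-(x'-z)|\le\kappa^2r|x'-z|$. We get

$$\operatorname{dist}(A(x'-z),C_k)\lesssim r\,|A(x'-z)|,$$

which implies faithfulness. □

For the leading label, each further bit of these coordinates costs a bounded number of queries.

**Lemma 3.3** *Fix an integer $\Lambda\ge1$ and let $\delta=2^{-2\Lambda B}$. With $O(\Lambda B)$ leading labels, one can find deterministically a $(\sqrt\delta,\delta)$-faithful matrix $\widehat A$ with $\|\widehat A^{-1}\|\le2M$, and a point within $\delta^2$ of $\widehat Az$.*

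PROOF. Start with $A$, $y$ and $\zeta=Az$ from Lemma 3.2. Let $\mathbf 1$ be the vector of ones.

Suppose $|y-\zeta|\le s\le r^{3/2}$, and query $y+2s(\mathbf 1-\mathbf e_i)$. By faithfulness, the label $N$ implies $\zeta_i\le y_i+3s\sqrt r$, and any other label implies $\zeta_i\ge y_i-3s\sqrt r$. Doing this for each $i$ and recentering replaces $s$ by $3s/4$. After $O(\Lambda B)$ labels we have $|y-\zeta|\le\delta^2/2$.

Let $G=\mathbf g\circ A^{-1}$ and $H=JA^{-1}$. For $i\ne j$, consider the segment $y+\delta u$ with

$$u=\mathbf 1-\mathbf e_i+\mathbf e_j+t\mathbf e_i,\qquad -1\le t\le1.$$

By faithfulness, the label on this segment is always $N$ or $i-1$, so it reveals the sign of $G_i$. It is $N$ for $t\ge4\sqrt r$ and $i-1$ for $t\le-4\sqrt r$. Bisection with $O(\Lambda B)$ labels finds a value $t=o(1)$ within $\delta$ of one where $G_i$ vanishes. Call the resulting vector $u^{ij}$. Taylor's formula gives $|H_iu^{ij}|\lesssim\delta$, where $H_i$ is row $i$ of $H$.

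Fix $i$. With their $i$th entries deleted, the vectors $u^{ij}$, $j\neq i$, form the fixed invertible matrix $I+\mathbf 1\mathbf 1^T$. So there is a unique row $V_i$ with $i$th entry 1 that annihilates them, and $V_i=\mathbf e_i^T+o(1)$. The row $H_i-H_{ii}V_i$ has $i$th entry 0, so the same invertibility gives $|H_i-H_{ii}V_i|\lesssim\delta$. Since $\|H^{-1}\|\lesssim1$, it follows that $1\lesssim|H_{ii}|$. Moreover $H_{ii}>0$, because $G_i$ is larger at $t=1$ than at $t=-1$.

Let $V$ have rows $V_i$, and put $\widehat A=VA$. If $|\widehat A(x-z)|\le\delta$, then

$$\big|\operatorname{diag}(H_{ii})^{-1}\mathbf g(x)-\widehat A(x-z)\big|\lesssim\delta\,|\widehat A(x-z)|.$$

Positive scaling of the components preserves labels, and $\delta^{-1/2}$ exceeds every fixed power of $M$. So $\widehat A$ is $(\sqrt\delta,\delta)$-faithful. Finally $\|V\|,\|V^{-1}\|\le2$, so $\|\widehat A^{-1}\|\le 2M$ and $Vy$ is the required point. □

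## 4 The general procedure

In this section and the next we use the leading label, and $\rho=\rho_N$. A label $k$ says that coordinates $1,\dots,k$ *pass* and, if $k<N$, that coordinate $k+1$ *fails*. We say that these coordinates are *inspected*. The label says nothing about the others.

Early coordinates should therefore pass more often than they fail. Put

$$p_i=\rho_{N+1-i}/\rho_{N-i}\quad(i<N),\qquad p_N=1/2,\qquad a_i=p_1\cdots p_{i-1}.$$

For $i\le N$ we have $a_i=\rho/\rho_{N+1-i}$ and $h(p_i)=\rho_{N+1-i}$, so

$$a_i\,h(p_i)=\rho. \tag{4.1}$$

If each coordinate $i$ passes a fraction $p_i$ of its inspections, (4.1) lets all of them gain $\rho$ bits per label.

These frequencies must be enforced against every sequence of answers. Coordinate $i$ keeps an interval $I_i$ and a counter $Y_i$. A pass adds $1-p_i$ to the counter, and a failure subtracts $p_i$. Let $\varphi(Y)=(1-Y^2/B^2)^2$ for $|Y|<B$, and $\varphi(Y)=0$ otherwise. For $|Y|<B$ define

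$$\varphi_i(Y)=p_i\varphi(Y+1-p_i)+(1-p_i)\varphi(Y-p_i),\qquad q_i(Y)=\frac{p_i\,\varphi(Y+1-p_i)}{\varphi_i(Y)}.$$

A pass will keep the fraction $q_i(Y_i)$ of $I_i$, and a failure the fraction $1-q_i(Y_i)$. This is an approximate Doob transform: a move that would take the counter out of $(-B,B)$ is given fraction zero.

**Lemma 4.1** *There is an integer $\Lambda=\Lambda(N)\ge 1$ with the following property for large $n$. If all counters stay in $(-B,B)$ during $m\le n$ consecutive labels, then for each $i$ the product of the fractions kept by $I_i$ is at most $2^{-\rho m+\Lambda B}/(8n)$.*

PROOF. We first show that, for $|Y|<B$,

$$\varphi_i(Y)\ge(1-2/B^2)\varphi(Y),\qquad \varphi_i(Y)\ge c/B^2. \tag{4.2}$$

The number $\varphi_i(Y)$ is the mean of $\varphi$ after a step of mean zero and variance at most $1/4$. The function $\varphi$ is $\mathcal C^1$, has $\varphi''\ge-4/B^2$ almost everywhere, and is convex on each of the two rays $|Y|\ge B/\sqrt3$. If $|Y|\ge B/\sqrt3+1$, Jensen's inequality gives $\varphi_i(Y)\ge\varphi(Y)$. Otherwise $\varphi(Y)\ge1/4$ and $\varphi_i(Y)\ge\varphi(Y)-1/(2B^2)$. This proves the first bound. For the second, one of the two moves ends inside $(-B,B)$ at distance at least $1-p_i$ from its ends.

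Suppose coordinate $i$ is inspected $j\ge1$ times, with counter values $Y^{(0)},\dots,Y^{(j)}$. The number of passes is $k=p_ij+Y^{(j)}-Y^{(0)}=p_ij+O(B)$. The product of the fractions is

$$p_i^k(1-p_i)^{j-k}\ \frac{\varphi(Y^{(j)})}{\varphi_i(Y^{(0)})}\ \prod_{s=1}^{j-1}\frac{\varphi(Y^{(s)})}{\varphi_i(Y^{(s)})}.$$

By (4.2) and $j\le B^3$, this is at most $2^{-jh(p_i)+O(B)}$. That bound also holds for $j=0$. Coordinate 1 is inspected $m$ times, and coordinate $i+1$ is inspected exactly when coordinate $i$ passes. Hence $j=a_im+O(B)$. Now apply (4.1) and $8n=2^{O(B)}$. □

**Algorithm 4.2 (Balanced Bisection)**

**Step 0:** *With $\Lambda$ from Lemma 4.1, use Lemma 3.3 to find $\widehat A$ and a point $y$ within $\delta^2$ of $\zeta=\widehat Az$. Let $t=0$, $Y_i=0$ and $I_i=\{y_i\}$.*

**Step 1:** *Let $\mu_t=\delta^22^{-\rho t}$. Extend every $I_i$ by $4\mu_t$ at both ends.*

**Step 2:** *Let $y_i$ be the point having the fraction $q_i(Y_i)$ of $I_i$ on its left. Query $\widehat A^{-1}y$.*

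**Step 3:** *If coordinate $i$ passes, keep the part of $I_i$ to the left of $y_i$. If it fails, keep the part to the right. Update the counters of the inspected coordinates.*

**Step 4:** *If $n$ labels have been used in all, return $\widehat A^{-1}y$. Otherwise let $t\leftarrow t+1$ and go to Step 1.*

## 5 Convergence analysis and optimality

**Theorem 5.1** *There is a constant $C=C(N)$ such that, for all $n\ge n_0(N,\tau,\kappa)$ and $\mathbf g\in\mathcal G_\kappa$, Algorithm 4.2 returns a point within $2^{-\rho n+Cn^{1/3}}$ of $z$.*

PROOF. We claim that at the start of iteration $t$, every $i$ satisfies $|Y_i|<B$ and $\operatorname{dist}(\zeta_i,I_i)\le2\mu_t$. This is true for $t=0$. Suppose it holds up to $t$.

After Step 1, $\zeta_i$ lies in $I_i$ at distance at least $2\mu_t$ from both ends. By Lemma 4.1, the length of $I_i$ is at most

$$\sum_{s=0}^t8\mu_s\,\frac{2^{-\rho(t-s)+\Lambda B}}{8n}\le\frac{\mu_t}{\sqrt\delta}.$$

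So $|y-\zeta|\le\mu_t/\sqrt\delta\le\delta$, and faithfulness applies with $|\xi|\le\mu_t$. A pass gives $\zeta_i\le y_i+\mu_t$, and a failure gives $\zeta_i\ge y_i-\mu_t$. In either case the part that is kept has positive length, so the counter stays in $(-B,B)$. That part is within $\mu_t\le2\mu_{t+1}$ of $\zeta_i$. This proves the claim.

The last iteration has $t=n-O(B)$, and the error is at most $2M\mu_t/\sqrt\delta\le2^{-\rho t}$. □

The converse rests on a conflict. An efficient method can spare few labels for learning the Jacobian. Without the Jacobian it must learn all coordinates at nearly the same pace. But few label sequences keep such a pace.

**Theorem 5.2** *Let $N\ge2$. There is a constant $c=c(N)>0$ such that the following holds for large $n$. For every method using $n$ leading labels, randomized or not, there is an affine $\mathbf g\in\mathcal G_2$ on which the error exceeds $2^{-\rho n+cn^{1/3}}$ with probability greater than $1/2$.*

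PROOF. Let $\mathbf g(x)=Ax-d$ be random. The matrix $A$ has unit diagonal and off-diagonal entries uniform on $[-1/(2N),1/(2N)]$, the vector $d$ is uniform on $[-1,1]^N$, and all entries are independent. Then $\|A-I\|\le1/2$ and $|z|\le2$, so $\mathbf g\in\mathcal G_2$.

Suppose a method has error at most $2^{-L}$ with probability at least $1/2$ on each such map. Fixing its random choices, we get a deterministic method that succeeds with probability at least $1/2$ over $(A,d)$. Let it query $x_1,\dots,x_n$ and return $x_{n+1}$. Decreasing $L$ if necessary, assume $L\le\rho n$. Put

$$D=\rho n-L+\log n.$$

It suffices to show that $n=O(D^3)$.

*A reference distribution.* For a label $k$, let $\Delta_i(k)$ be $-\log p_i$ if coordinate $i$ passes, $-\log(1-p_i)$ if it fails, and 0 if it is not inspected. For a word $\omega$ of $n$ labels, let $\omega_t$ be its prefix of length $t$. Let $S_i(t)$ be the sum of $\Delta_i$ over $\omega_t$, and put

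$$m(t)=\min_iS_i(t),\qquad \pi(\omega_t)=2^{-\sum_iS_i(t)}.$$

Then $\pi$ is a probability law under which the labels are independent and identically distributed. By (4.1), each $\Delta_i$ has mean $\rho$ under $\pi$.

There are weights $w_i>0$ with sum 1 such that $\sum_iw_i\Delta_i(k)$ does not depend on $k$. To find them, put $w_N=T_N=1$ and, for $i=N-1,\dots,1$,

$$w_i=\frac{T_{i+1}}{\log(p_i/(1-p_i))},\qquad T_i=-w_i\log(1-p_i)=-w_i\log p_i+T_{i+1}.$$

By downward induction, $\sum_{j\ge i}w_j\Delta_j=T_i$ whenever $i$ is inspected. Take $i=1$ and normalize. Taking means identifies the constant as $\rho$. So every word satisfies

$$\sum_iw_iS_i(t)=\rho t. \tag{5.1}$$

*The queries cannot approach $z$ too soon.* We claim that with probability $1-O(1/n)$,

$$|x_{t+1}-z|\ge n^{-2}2^{-m(t)}\qquad\text{for all }0\le t\le n. \tag{5.2}$$

Fix $i$, $t$, $A$ and all $d_j$ with $j\ne i$, and let $d_i$ vary. Two different prefixes $\omega_t$ first differ at a query where coordinate $i$ is inspected, with opposite results. So the pass/fail records of coordinate $i$ form a prefix-free set of binary strings. Since $2^{-S_i(t)}$ is the Bernoulli$(p_i)$ probability of such a string, these numbers sum to at most 1.

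Each prefix determines $x_{t+1}$. The inequality $|x_{t+1}-z|<n^{-2}2^{-S_i(t)}$ then confines $d_i$ to an interval of probability at most $\frac32n^{-2}2^{-S_i(t)}$. Summing over prefixes, $i$ and $t$ proves the claim.

*Comparison with $\pi$.* Let $E$ be the event that the method succeeds and (5.2) holds. Its probability is at least $1/3$. On $E$ we have $m(n)\ge L-2\log n\ge\rho n-2D$. By (5.1), every $S_i(n)$ is then at most $L+O(D)$. So every word that occurs on $E$ satisfies

$$\pi(\omega)\ge2^{-NL-O(D)}. \tag{5.3}$$

Write $P(\omega_t)$ for the probability of a prefix, and $P_E(\omega_t)$ for the probability that both it and $E$ occur. The density of $(A,z)$ is bounded. For a given word, success confines $z$ to a cube of side $2^{1-L}$. So $P_E(\omega)=O(2^{-NL})$. Using (5.3) and summing over extensions, we get for all prefixes

$$P_E(\omega_t)\le2^{O(D)}\pi(\omega_t). \tag{5.4}$$

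Call $\omega$ *typical* if $P_E(\omega)\ge\pi(\omega)/n$ and $P_E(\omega_t)\ge P(\omega_t)/n^2$ for $1\le t\le n$. The other words have total $P_E$-mass at most $2/n$. By (5.4),

$$\pi(\text{typical words})\ge2^{-O(D)}. \tag{5.5}$$

*Typical words are balanced.* Fix a typical $\omega$, which fixes the points $x_s$. By (5.3), $P_E(\omega)\ge2^{-NL-O(D)}$. By Fubini's theorem there is a point $z^*$ for which the matrices $A$ producing $E$ and $\omega$, with zero $z^*$, have volume at least $2^{-O(D)}$. In particular (5.2) holds for $z^*$.

Let $\mathcal A$ be the set of all admissible $A$ such that $|Az^*|\le1$ and $A(x-z^*)$ gives the labels $\omega$ at $x_1,\dots,x_n$. It is defined by linear inequalities, so it is convex. It lies in a fixed cube and has volume at least $2^{-O(D)}$. The volume of a convex body is at most its inradius times its surface area. Hence $\mathcal A$ contains a cube, in the off-diagonal entries, with some center $A^*$ and half-side $\gamma$, where $2^{-O(D)}\le\gamma\le1$.

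Suppose coordinate $i$ is inspected at $x_s$, and let $u=x_s-z^*$. The result of that inspection is the same throughout the cube, so $|A_i^*u|\ge\gamma\sum_{j\ne i}|u_j|$. Also $|u_i|\le|A_i^*u|+\sum_{j\ne i}|u_j|$. Therefore

$$|A^*_iu|\ge\gamma|u|/2. \tag{5.6}$$

Now fix $t$, and consider all admissible $(A,d)$ with

$$\|A-A^*\|\le\gamma/8,\qquad|Az^*-d|\le(\gamma/8)\,n^{-2}2^{-m(t)}. \tag{5.7}$$

For $s\le t$, (5.2) gives $|(Ax_s-d)-A^*u|\le\gamma|u|/4$. By (5.6), these maps all produce the prefix $\omega_t$. Each such $A$ lies in $\mathcal A$, so $|Az^*|\le1$, and at least a fraction $2^{-N}$ of the vectors $d$ in (5.7) are admissible. Together with typicality and (5.4), this gives

$$2^{-Nm(t)-O(D)}\le P(\omega_t)\le n^2P_E(\omega_t)\le2^{-\sum_iS_i(t)+O(D)}.$$

Thus $\sum_i(S_i(t)-m(t))=O(D)$. In particular, every typical word satisfies

$$|S_1(t)-S_2(t)|\le CD\qquad\text{for all }t\le n. \tag{5.8}$$

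*Balanced words are rare.* Under $\pi$, the process $S_1-S_2$ is a random walk with bounded steps of mean zero. The variance is positive, since $\Delta_1(0)>0=\Delta_2(0)$. By the central limit theorem, there is a constant $C'$ such that its increment over $\lceil C'D^2\rceil$ steps exceeds $2CD$ in absolute value with probability at least $1/2$. So (5.8) has $\pi$-probability at most $2^{-\lfloor n/\lceil C'D^2\rceil\rfloor}$. Comparing with (5.5) gives $n=O(D^3)$. □

Theorems 5.1 and 5.2 together prove (1.3). The term $n^{1/3}$ disappears for affine maps with a known Jacobian.

**Proposition 5.3** *For the maps $\mathbf g(x)=x-z$ with $|z|\le1$, a deterministic method with $n$ leading labels has error at most $2^{-\rho n+O(\log n)}$.*

PROOF. We use the recursion of the classical egg-dropping puzzle. Let $W(j,k)=\sum_{s\ge k}\binom js$, so that $W(j,k)=W(j-1,k-1)+W(j-1,k)$. With $j$ inspections one can locate a number among $v\le W(j,k)$ consecutive intervals, closed on the right, while receiving at least $k$ passes. Indeed, inspect at the right end of the first $\min(v,W(j-1,k-1))$ intervals, and use induction.

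Let $n_i=\lfloor a_in\rfloor$ for $1\le i\le N+1$. Run this search in coordinate $i$ with $(j,k)=(n_i,n_{i+1})$, dividing $[-1,1]$ into $\binom{n_i}{n_{i+1}}$ equal intervals. A search waits when it is not inspected, and proposes the point 1 once it is finished. The passes of search $i$ supply all the inspections needed by search $i+1$. So all searches finish within $n$ labels. By Stirling's formula and (4.1), $\binom{n_i}{n_{i+1}}\ge2^{\rho n-O(\log n)}$. □

## 6 The counting label

Let $R_N$ be the supremum of the numbers $R$ with the following property: some randomized method using $n$ counting labels has, for every $\kappa$ and every $\mathbf g\in\mathcal G_\kappa$, error at most $2^{-Rn}$ with probability tending to 1.

We need the coin-weighing theorem of Lindström [11] and Cantor and Mills [4]. It gives $m_N=(2+o(1))N/\log N$ subsets of $\{1,\dots,N\}$, as $N\to\infty$, such that the sums over these subsets determine any vector in $\{0,1\}^N$.

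**Theorem 6.1** *We have $R_2=2/3$. For every $N\ge2$, $\ 1/m_N\le R_N\le\log(N+1)/N$.*

PROOF. *The methods.* Use the coordinates of Lemma 3.2, and let $j=\lceil\log M\rceil$. We work in stages. A stage begins with $|y-\zeta|\le s\le r^{3/2}$. Draw $y'$ uniformly from the cube of radius $s$ about $y$. The cube of radius $2s$ about $y'$ contains $\zeta$, and we try to halve it $j$ times in every coordinate.

Suppose first that the labels are exact, meaning $\xi=0$. Given a set $F$ of coordinates, query the center of the current cube with each coordinate $i\notin F$ replaced by $y'_i-3s$. The label is the number of $i\in F$ for which $\zeta_i$ is in the lower half. So $T=m_Nj$ labels perform all the halvings.

For $N=2$, query the center itself. The labels 0 and 2 identify the quadrant, and after the label 1 a query with $F=\{1\}$ does so. The random shift makes all quadrants after the first independent and uniform. So $T=\lceil3j/2+j^{2/3}\rceil$ labels suffice with probability $1-o(1)$.

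Abandon the stage if it needs more than $T$ labels or gets inconsistent answers. Otherwise query the lowest and highest corners of the final cube, and accept if their labels are 0 and $N$. All queries are within $5s$ of $\zeta$, so $|\xi|\le5s\sqrt r$. Acceptance therefore certifies that the final center is within $2^{2-j}s$ of $\zeta$, and we update $y$ and $s$ accordingly. In the other cases they are unchanged.

The labels agree with the exact ones unless some $\zeta_i$ is within $5s\sqrt r$ of a division point of level $j$. This has probability $O(2^j\sqrt r)=o(1)$. So each stage is accepted with conditional probability $1-o(1)$. By Markov's inequality, with probability tending to 1, a fraction $1-o(1)$ of the $\lfloor(n-B)/(T+2)\rfloor$ stages is accepted. Hence $R_N\ge\lim(j-2)/(T+2)$, which gives both lower bounds.

*The converses.* Take $\mathbf g(x)=x-z$ with $z$ uniform on $[-1,1]^N$. If an exponent $R$ is attained, then after fixing the random choices we have deterministic methods that succeed with probability $1-o(1)$. Let $\omega$ be the word of labels, and let $\mathsf H$ denote entropy. Fano's inequality gives

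$$\mathsf H(\omega)\ge(1-o(1))NRn. \tag{6.1}$$

Since $\mathsf H(\omega)\le n\log(N+1)$, we get $R_N\le\log(N+1)/N$.

Now let $N=2$. Up to a null set, the points $z$ consistent with $t$ labels form at most $t+1$ rectangles, and of any two, one lies above and to the left of the other. To see this inductively, note that a query $x$ is interior to at most one rectangle. That rectangle is cut into four parts, of which only the upper left and lower right share a label. Every other rectangle is cut into at most two parts, with different labels.

Condition on the previous labels. If $x$ is interior to no rectangle, the labels 0 and 2 cannot both have positive probability, so the new label has entropy at most 1. Otherwise, let the rectangle containing $x$ have conditional probability $\theta$, and let $x$ cut its sides at fractions $\alpha$ and $\beta$. Put $u=\alpha\beta$ and $v=(1-\alpha)(1-\beta)$. The labels 2 and 0 have probabilities $\theta u$ and $\theta v$. We use the bounds $4p(1-p)\le h(p)\le2\sqrt{p(1-p)}$ from [14]. The entropy of the new label is at most

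$$1+\theta(u+v)\,h\Big(\frac u{u+v}\Big)\le1+2\theta\sqrt{uv}\le1+\theta\big(\alpha(1-\alpha)+\beta(1-\beta)\big)\le1+\frac\theta4\big(h(\alpha)+h(\beta)\big).$$

Let $Z_t$ consist of $\omega_t$ and the rectangle containing $z$. It determines $Z_{t-1}$, and the four-way cut contributes $\theta(h(\alpha)+h(\beta))$ to its conditional entropy given $Z_{t-1}$. Averaging over the previous labels, we get

$$\mathsf H(\omega_t\mid\omega_{t-1})\le1+\tfrac14\mathsf H(Z_t\mid Z_{t-1}).$$

Summing over $t$ gives $\mathsf H(\omega)\le n+\frac14\big(\mathsf H(\omega)+\log(n+1)\big)$. So $\mathsf H(\omega)\le4n/3+O(\log n)$, and (6.1) yields $R_2\le2/3$. □

## 7 Discussion

The inner problem of [6] can be solved from integer labels at a geometric rate, although barycentric refinement does not solve it. For the leading label, the optimal exponent depends only on the number of equations. Conditioning and curvature enter Theorem 5.1 only through $n_0$. The choice of label does matter: with two equations, the counting label needs asymptotically about 16 percent more queries than the leading label.

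We have counted labels and not arithmetic. Steps 1–4 of Algorithm 4.2 are cheap, but Lemma 3.2 uses an exhaustive grid and a semialgebraic feasibility problem, and its $n_0$ is very large. When accurate values of $\mathbf g$ are available, Newton-type methods remain preferable. We have not determined the sharp coefficient of $n^{1/3}$ in (1.3), or the exact value of $R_N$ for $N\ge3$.
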